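# Optimal Regret of Thompson Sampling in Partially Observable Contextual Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable contextual bandit, each of $N$ arms has its own unknown reward parameter, and the policy sees only noisy $d$-dimensional linear measurements of the contexts. Park and Faradonbeh (2024) state a regret bound of order $Nd^4p_{\min}^{-2}\kappa^{-5}\log^{5.5}T$ for Thompson sampling. Here $p_{\min}$ is the smallest probability that an arm is optimal and $\kappa$ is a gap. We show that their assumptions force the observations to be Gaussian for almost every sensing matrix that does not increase the dimension. For exceptional matrices, every policy can suffer regret of order $T^{1/3}$. For Gaussian observations and the same algorithm with constant dispersion, we prove: (i) a bound of order $Nd\,p_{\min}^{-\alpha}\kappa^{-1}\log T$, for any fixed $\alpha>0$; (ii) for $d\ge\log N$, a bound of order $\sqrt{NdT\log N}$ that needs no gap, margin or optimality probability; and (iii) for $d\ge\log N$ and arms of signal strength about $\rho$, the rate $Nd\sqrt{\log N}\,\rho^{-1}\log T$, with a lower bound that matches it up to a constant. None of the bounds has an additive burn-in term.

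## 1 Introduction

Contextual bandits model repeated decisions that are informed by side information. That information often comes from a sensor, which compresses it and adds noise. If every arm also has its own reward parameter, an arm can be learned only by pulling it, and it is pulled only when its measurement looks favorable. The question is how much reward is lost to learning, as a function of the horizon, the dimension and the number of arms.

Park and Faradonbeh (2021, 2022) treated partial observations with a parameter shared by all arms. For arm-specific parameters, the main theorem of Park and Faradonbeh (2024) states that, under a margin condition and with probability $1-\delta$, Thompson sampling with dispersion $v$ has

$$
\mathrm{Regret}(T)=\mathcal O\left(\frac{vNd^4}{p_{\min}^2\kappa^5}\log^{5.5}\frac{TNd}{\delta}\right).\tag{1}
$$

Because $p_{\min}\le 1/N$, this is at least cubic in $N$.

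Sharper rates are known when one fully observed context is common to all arms. Under margin and positive-definiteness conditions, forced sampling has logarithmic regret (Goldenshluger and Zeevi, 2013; Bastani and Bayati, 2020). Song and Zhou (2022) obtain the optimal rate $d\log T$ for two arms with a truncated LinUCB policy, provided $d=\mathcal O(\log T/\log\log T)$. They leave the optimal dependence on the number of arms open.

General frequentist analyses of Thompson sampling inflate the posterior variance by a factor of order $d\log T$ (Agrawal and Goyal, 2013b; Abeille and Lazaric, 2017). Inflation cannot always be dropped (Hamidi and Bayati, 2020), although it can on smooth and strongly convex action sets (Abeille et al., 2025). Kim et al. (2023) prove logarithmic regret for a doubly robust variant under a margin condition. With a shared parameter, random contexts make greedy selection efficient (Kim and Oh, 2024), and exact Bayes regret limits are known for a fixed number of Gaussian arms (Singhvi et al., 2026). With arm-specific parameters, the guarantees of Kannan et al. (2018) for greedy selection require a warm start.

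We first determine where a bound such as (1) can be expected. Its assumptions make the observations Gaussian for generic sensors, and the bound fails for some of the remaining sensors. For Gaussian observations and the unchanged algorithm, we reduce $d^4$ to $d$, $\log^{5.5}T$ to $\log T$, $\kappa^{-5}$ to $\kappa^{-1}$, and $p_{\min}^{-2}$ to an arbitrarily small power. For arms of comparable strength we then find the optimal joint dependence on $N$, $d$, $T$ and the signal strength, including at horizons polynomial in $N$ and $d$.

The analysis rests on the fact that the probability of pulling an arm depends on the sampled parameters only through their lengths. Sampling noise increases squared length, and we show that this offsets the estimation error up to a relative loss of order $1/\log N$. The comparison of pull probabilities through the probability of an optimistic sample is due to Agrawal and Goyal (2013a). The diversity of Gaussian vectors restricted to half-spaces was used by Kannan et al. (2018). Our bound on the smallest eigenvalue uses Gaussian smoothing, in the spirit of Oliveira (2016).

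Section 2 describes the model and Section 3 recalls the algorithm. Section 4 states the results and outlines their proofs, and Section 5 lists what remains open. Complete proofs are in the appendices.

We write $\|u\|_B^2=u^\top Bu$, $a\wedge b=\min\{a,b\}$ and $\log^+x=\max\{\log x,0\}$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the number $\lambda_m$ defined below.

## 2 Problem Formulation

There are $N\ge2$ arms. At time $t$, arm $i$ has a hidden context $x_i(t)\in\mathbb R^{d_x}$. Its observation and reward are

$$
y_i(t)=Ax_i(t)+\xi_i(t)\in\mathbb R^d,\qquad r_i(t)=x_i(t)^\top\mu_i+\varepsilon_i(t).
$$

All contexts and noises are mutually independent, centered and sub-Gaussian. The reward noise has sub-Gaussian constant $R_1$. The covariances $\Sigma_x$ and $\Sigma_\xi$ are positive definite. The policy sees all $y_i(t)$, selects an arm $a(t)$, and receives its reward. It does not know $A$, $\Sigma_x$, $\Sigma_\xi$ or the $\mu_i$. Put

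$$
\lambda_m=\lambda_{\min}(\Sigma_\xi),\quad \Sigma_y=A\Sigma_xA^\top+\Sigma_\xi,\quad D=\Sigma_xA^\top\Sigma_y^{-1},\quad \eta_i=D^\top\mu_i .
$$

The benchmark knows the parameters but not the contexts, so

$$
\mathrm{gap}(t)=\max_i y_i(t)^\top\eta_i-y_{a(t)}(t)^\top\eta_{a(t)},\qquad \mathrm{Regret}(T)=\sum_{t\le T}\mathrm{gap}(t).
$$

**Assumption 1 (Sub-Gaussian Prediction Error).** We have $\mathbb E[x_i(t)\mid y_i(t)]=Dy_i(t)$. Given $y_i(t)$, the error $x_i(t)^\top\mu_i-y_i(t)^\top\eta_i$ is $R_2$-sub-Gaussian.

Assumption 2 of Park and Faradonbeh (2024) imposes the sub-Gaussian inequality for all pairs $(\mu,\eta)$. Even when restricted to $\eta=D^\top\mu$ and to a ball containing the $\mu_i$, it implies Assumption 1, because the inequality forces a zero conditional mean. We do not use their margin condition.

**Definition 1 (Signal Strength).** The strength of arm $i$ is $s_i=\|\eta_i\|_{\Sigma_y}$. Let $\Gamma$ be the sum of $1/s_i$ over all arms except one of smallest strength. Let $p_i$ be the probability that arm $i$ maximizes $y_j(t)^\top\eta_j$, and let $p_{\min}=\min_ip_i$.

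The gap $\kappa$ in (1) is, for every $i$ and $j\neq i$, a lower bound on $(y_i^\top\eta_i-y_j^\top\eta_j)/\|(y_1,\dots,y_N)\|$ over an event of positive probability. Hence $\kappa^2\le\|\eta_i\|^2+\|\eta_j\|^2\le(s_i^2+s_j^2)/\lambda_m$. Taking the two weakest arms gives

$$
\Gamma\le CN/\kappa .\tag{2}
$$

Throughout, $R$ is a known number with $R^2\ge R_1^2+R_2^2$ and $R\ge\max_is_i$.

**Remark 1.** The second requirement costs only a factor determined by the sensor. Indeed,

$$
R_2^2\ge\mu_i^\top(\Sigma_x^{-1}+A^\top\Sigma_\xi^{-1}A)^{-1}\mu_i\ge s_i^2\lambda_m/\lambda_{\max}(\Sigma_y).
$$

## 3 Thompson Sampling with Partial Observations

We study Algorithm 1 of Park and Faradonbeh (2024), whose only input is the dispersion $v$.

**Algorithm 1.** At each time $t=1,2,\dots$:

1. For each arm $i$, compute
$$
B_i(t)=I+\sum_{\tau<t:\,a(\tau)=i}y_i(\tau)y_i(\tau)^\top,\qquad \widehat\eta_i(t)=B_i(t)^{-1}\sum_{\tau<t:\,a(\tau)=i}r_i(\tau)y_i(\tau).
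$$
2. Draw $\widetilde\eta_i(t)\sim\mathcal N(\widehat\eta_i(t),v^2B_i(t)^{-1})$, independently across arms.
3. Pull $a(t)=\arg\max_i y_i(t)^\top\widetilde\eta_i(t)$.

Most results take $v\ge C_0R$, where $C_0$ does not depend on $N$, $d$ or $T$.

## 4 Theoretical Performance Analyses

The first theorem identifies the observation laws that the model permits.

**Theorem 1 (Observation Laws).**

*(a) Let Assumption 1 hold. If the sensing noise is Gaussian, or if $AD$ has no rational eigenvalue, then $y_i(t)$ is Gaussian. For fixed $\Sigma_x,\Sigma_\xi$ and $d\le d_x$, the eigenvalue condition holds for Lebesgue-almost every $A$.*

*(b) There is a model with $N=d=d_x=2$ and $AD=I/2$ in which, for every $T$ and every policy, some reward parameters give $\mathbb E\,\mathrm{Regret}(T)\ge cT^{1/3}$. These instances satisfy Assumption 1 and the margin condition of Park and Faradonbeh (2024). The observations, the parameters, the constants in both conditions, $1/p_{\min}$ and $1/\kappa$ are bounded independently of $T$.*

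By part (b) with $\delta=1/T$, the bound (1) cannot hold with a constant that depends only on the constants in its assumptions. The step that fails is Lemma 4 of that paper, which treats the sensing noise as independent of the selected arm. Some restriction is therefore necessary. By part (a), restricting to Gaussian observations excludes only a null set of sensors when $d\le d_x$.

**Proof Outline.** Linearity of the conditional mean gives a differential identity between moment generating functions, as in Akyol et al. (2012). At a complex zero, the identity makes an eigenvalue of $AD$ equal to a ratio of multiplicities. If there are no zeros, Hadamard's theorem gives Gaussianity, as in the classical proof of Cramér's decomposition theorem. In part (b), one coordinate of a parameter can be learned cheaply only on rare observations. See Appendix B. $\square$

From here on, Assumption 1 holds and the observations are Gaussian.

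**Theorem 2 (Instance-Dependent Regret).** *Let $\Gamma<\infty$, $\delta\in(0,1)$ and $\ell_\delta=\log\big(2\min\{1/p_{\min},NT\}/\delta\big)$. If $v\ge C_0R$, then with probability at least $1-\delta$,*

$$
\mathrm{Regret}(T)\le C\,v^2d\,\Gamma\;\ell_\delta^{3.5}\,e^{CR^2\ell_\delta/v^2}\,\log(2T).
$$

*For every $v\ge R$, the bound holds without the exponential factor if $C$ may also depend on $N$.*

Inserting (2) gives a direct comparison with (1).

**Corollary 1.** *For each $\alpha\in(0,1)$ there is $C_\alpha$ such that, if $v\ge C_\alpha R$, then with probability at least $1-\delta$,*

$$
\mathrm{Regret}(T)\le C_\alpha\frac{v^2Nd}{\kappa\,(p_{\min}\delta)^{\alpha}}\log(2T).
$$

*If instead $v=C_0R\sqrt{\log(2NT/\delta)}$, the bound is $CR^2Nd\,\kappa^{-1}\log^{5.5}(2NT/\delta)$, which does not involve $p_{\min}$.*

The first bound improves the dependence of (1) on $d$, $T$, $\kappa$ and $p_{\min}$, at the price of a small power of $1/\delta$. The second keeps the logarithmic factor of (1) and removes $p_{\min}$, which can be as small as $2^{1-N}$.

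**Proof Outline.** We charge each loss to one arm and group the pulls of that arm into blocks of doubling length. A block of $n$ pulls costs about $\min\{v\sqrt{nd},v^2d/s_i\}$, times a small power of the average waiting time between pulls. The first term yields a crude square-root regret bound, which controls the waiting times. The second term is then summed over $\mathcal O(\log T)$ blocks. See Appendices A and C. $\square$

The next theorem removes the small power.

**Theorem 3 (Sharp Rates).** *Let $d\ge\log N$ and $v\ge C_0R$.*

*(a) For every $T$,*
$$
\mathbb E\,\mathrm{Regret}(T)\le Cv\sqrt{NdT\log N}.
$$

*(b) If $0<\rho\le s_i\le K\rho$ for all $i$, then for every $T$,*
$$
\mathbb E\,\mathrm{Regret}(T)\le C\,\frac{v^2Nd\sqrt{\log N}}{\rho}\,\log\Big(1+\frac{\rho^2T}{v^2Nd}\Big).
$$
*In (b), $C$ and $C_0$ also depend on $K$.*

**Proof Outline.** To win against many competitors, an observation must extend about $\sqrt{\log N}$ along the sampled parameter. The error along the true parameter is therefore smaller than the total error. Consequently, with constant probability the sampled length falls short of the true length by a relative amount of at most $\mathcal O(1/\log N)$. Such a shortfall changes the pull probability only by a constant factor. See Appendix D. $\square$

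**Theorem 4 (Lower Bound).** *Let $d_x=d\ge\max\{2,\log N\}$ and $A=I$. Let the contexts and sensing noises be $\mathcal N(0,I/2)$, and the reward noise $\mathcal N(0,\sigma^2)$. Fix $0<\rho\le\sigma$ and put $T_0=\sigma^2Nd/\rho^2$. For every policy and every $T$, there are parameters with all $s_i=\rho$ such that*

$$
\mathbb E\,\mathrm{Regret}(T)\ge c\,\frac{\sigma^2Nd\sqrt{\log N}}{\rho}\,\log\Big(1+\frac{T}{T_0\log N}\Big).
$$

In this model $R=\sqrt2\,\sigma$ is admissible. So with $v=C_0R$, Theorem 3(b) is optimal among all policies, up to a constant, whenever $T\ge T_0\log^2N$. For $T\ge Nd\log N$, the choice $\rho^2=\sigma^2Nd\log N/T$ gives the lower bound $c\sigma\sqrt{NdT}$. Thus Theorem 3(a) is within a factor $\sqrt{\log N}$ of the minimax rate.

**Proof Outline.** We draw the parameters uniformly from a sphere. An information inequality shows that, on average, half of the posterior means lie well inside the sphere, and this lowers the attainable reward. Goldenshluger and Zeevi (2013) used the van Trees inequality for a similar purpose. Our version is a spherical uncertainty principle of the kind studied by Rösler and Voit (1997). See Appendix E. $\square$

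## 5 Concluding Remarks and Future Work

Thompson sampling with constant dispersion attains the optimal joint dependence on the number of arms, the dimension, the horizon and the signal strength, for Gaussian observations and arms of comparable strength.

Several questions remain. We do not know whether Theorem 3 holds at $v=R$, and we have not found the sharp rate for $d<\log N$. A factor $\sqrt{\log N}$ separates the two gap-free bounds. Non-Gaussian observations, including fully observed non-Gaussian contexts, are not covered. Theorem 1(b) shows that they require more than a margin condition.

## Organization of Appendices

Appendix A contains the estimates shared by the upper bounds. Appendices B to E prove Theorems 1 to 4 in order. When a step needs $v/R$ to be large, we increase $C_0$. No other constant depends on $v/R$.

## A Auxiliary Lemmas

Let $v\ge R$. For $x\ge0$ and a standard Gaussian vector $z\in\mathbb R^d$, we use the standard facts

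$$
ce^{-x^2}\le\bar\Phi(x)\le e^{-x^2/2},\qquad x\le\frac{\phi(x)}{\bar\Phi(x)}\le1+x,\qquad \mathbb P(\|z\|>\sqrt d+x)\le e^{-x^2/2},\tag{3}
$$

together with $\mathbb Ee^{\|z\|^2/4}=2^{d/2}$.

We work in whitened coordinates. Put $z_i=\Sigma_y^{-1/2}y_i$ and $\theta_i=\Sigma_y^{1/2}\eta_i$, and define $\widehat\theta_i$ and $\widetilde\theta_i$ in the same way. From now on $B_i$ denotes $\Sigma_y^{-1/2}B_i\Sigma_y^{-1/2}$. Then $z_i\sim\mathcal N(0,I)$, $\|\theta_i\|=s_i$, $B_i(1)\preceq I/\lambda_m$ and $\widetilde\theta_i\sim\mathcal N(\widehat\theta_i,v^2B_i^{-1})$.

Let $\mathcal F_t$ be the history before round $t$, and let $\mathbb P_t$ and $\mathbb E_t$ be conditional on it. Define

$$
\begin{gathered}
V_i=z_i^\top\theta_i,\qquad \widetilde V_i=z_i^\top\widetilde\theta_i,\qquad W_i=V_i-\max_{j\ne i}V_j,\\
\widehat\Delta_i=\widehat\theta_i-\theta_i,\qquad \Delta_i=\widetilde\theta_i-\theta_i,\qquad \tilde s_i=\|\widetilde\theta_i\|,\\
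q_i=\mathbb P_t(a(t)=i),\qquad \bar q_i=\mathbb P_t\Big(V_i>\max_{j\ne i}\widetilde V_j\Big),\\
h_i=\min\Big\{1/s_i,\ \sum_{j\ne i}1/s_j\Big\},\qquad \nu_i=v^2dh_i^2 .
\end{gathered}
$$

Note that $h_i\ge1/R$ and $\sum_ih_i\le2\Gamma$. We omit the arm index when it is clear.

An arm wins if its score is the only positive one, so $q_i\ge2^{-N}$ and every arm is pulled infinitely often. Let $n_i(t)$ count its pulls before round $t$. For $n\in\{d,2d,4d,\dots\}$, *block $n$* of arm $i$ is the set of rounds with $n\le n_i(t)+d<2n$. It contains exactly $n$ pulls of that arm.

**Lemma 1.** *For each arm and block $n$ there is a nondecreasing $\mathcal F_t$-measurable process $X(t)\ge1$, with $\mathbb P(X(\infty)>x)\le4/x$, for which the following holds. For $t$ in the block, set*

$$
L=\log\big(eNX(t)\max\{1,t/n\}\big),\quad H=d+L,\quad \beta=v\sqrt{H/n},\quad q^+=q+e^{-2L}.
$$

*Call the round regular if $\lambda_{\min}(B)\ge c_0n$ and singular otherwise, where $c_0>0$ is an absolute constant. Then:*

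*(a) $\operatorname{tr}B\le CnH$.*

*(b) In a singular round, $n\le CH$.*

*(c) In a regular round, $\|\widehat\Delta\|_B\le CR\sqrt H$, and $\mathbb P_t(\|\Delta\|_B>Cv\sqrt{kH})\le e^{-3kL}$ for all $k\ge1$.*

*(d) The sum of $q^+$ over the rounds of the block up to $t$ is at most $CnH/d$.*

*Proof.* Each part introduces one process whose supremum exceeds $x$ with probability at most $1/x$. We let $X$ be the running maximum of these four processes and $1$.

(a) The first process is the average of $2^{-d/2}e^{\|z_i(\tau)\|^2/4}$ over $\tau<t$. It is a reverse martingale of mean one, so the maximal inequality applies. Fewer than $2n$ vectors have been selected for the arm. Pad them with zero vectors to a list $z^{(1)},\dots,z^{(2n)}$. By Jensen's inequality,

$$
\exp\Big(\frac1{8n}\sum_k\|z^{(k)}\|^2\Big)\le1+\frac{2^{d/2}tX(t)}{2n}\le e^H .
$$

Thus $\operatorname{tr}B\le d/\lambda_m+8nH$.

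(b) Given the samples and the other observations, the event $a(t)=i$ is a half-space $\{w^\top z_i>x\}$ with $\|w\|=1$. Up to sign, any unit vector $u$ equals $a_1w+a_2w'$, where $w'\perp w$ is a unit vector and $a_1,a_2\ge0$. Conditionally on the half-space, both $w^\top z_i$ and $w'^\top z_i$ exceed $1$ with probability at least $\bar\Phi(1)^2$. In that case $|u^\top z_i|\ge1$.

Hence, for a small absolute $c_0$ and every $\|u\|\ge1$, the process $\exp(4c_0n_i(t)-u^\top B(t)u/2)$ is a supermartingale. The second process is its integral over $\|u\|\ge1$ against $\mathcal N(0,I/(2c_0n))$, to which Ville's inequality applies. With $u'\sim\mathcal N(0,(B+2c_0nI)^{-1})$, the integral equals

$$
e^{4c_0n_i(t)}\det\big(I+B/(2c_0n)\big)^{-1/2}\,\mathbb P_t(\|u'\|\ge1).
$$

The determinant is at most $e^{CH}$ by (a). The probability is at least $c\exp(-\lambda_{\min}(B)-2c_0n)$ by (3). Since $n_i(t)\ge n-d$ and the integral is at most $e^L$, we get $\lambda_{\min}(B)\ge2c_0n-CH$. This proves (b).

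(c) Let $S$ be the sum of $z_i(r_i-V_i)$ over past pulls of the arm. The noises $r_i-V_i$ are conditionally $R$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011), with regularizer $B(1)+nI$, states that

$$
\exp\Big(\frac{\|S\|^2_{(B+nI)^{-1}}}{2R^2}\Big)\Big(\frac{\det(B(1)+nI)}{\det(B+nI)}\Big)^{1/2}
$$

ever exceeds $x$ with probability at most $1/x$. This is the third process. By (a), $\|S\|^2_{(B+nI)^{-1}}\le CR^2H$. In a regular round $B\succeq c(B+nI)$, so

$$
\|\widehat\Delta\|_B=\|S-B(1)\theta\|_{B^{-1}}\le CR\sqrt H+s/\sqrt{\lambda_m}\le CR\sqrt H .
$$

The tail bound follows from (3), because $B^{1/2}(\Delta-\widehat\Delta)/v$ is standard Gaussian.

(d) The fourth process is $\exp\sum(q/2-\mathbb I\{a=i\})$, with the sum taken over earlier rounds of the block. It is a supermartingale, since $1-(1-e^{-1})q\le e^{-q/2}$. So the sum of $q$ up to $t$ is at most $2n+2L+1$. Also $\sum e^{-2L}\le\sum_t\min\{1,n^2/t^2\}\le2n$. Finally, $n+L\le nH/d$ because $n\ge d$. $\square$

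The next lemma replaces the margin condition. Call an event *flat* if, for each $j$, it is a half-space in $z_j$ once the samples and the other observations are fixed. The empty set and the whole space count as half-spaces.

The function $\mathcal I(p)=p\sqrt{\log(e/p)}$ is increasing and concave on $[0,1]$. It satisfies $\mathcal I(p)\le C\sqrt L\,(p+e^{-2L})$ for $L\ge1$.

**Lemma 2.** *If $\mathcal A$ is flat and $b>0$, then $\mathbb P_t(\mathcal A,\ |W_i|\le b)\le Ch_ib\,\mathcal I(\mathbb P_t(\mathcal A))$.*

*Proof.* By (3), $\phi\le C\mathcal I(p)$ on any half-line of Gaussian measure $p$. Condition on everything except $V_i/s_i$. The event $\mathcal A$ restricts this variable to a half-line, and $|W_i|\le b$ restricts it to an interval of length $2b/s_i$. Jensen's inequality gives the claim with $1/s_i$ in place of $h_i$.

Alternatively, $|W_i|\le b$ implies $|V_j-V_i|\le b$ for some $j\ne i$. Apply the same argument to each $V_j/s_j$ and sum over $j$. $\square$

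For a given arm and round, say that $Y$ has *size* $b$ if $\mathbb P_t(|Y|>k^2b)\le3e^{-3kL}$ for all integers $k\ge1$. Splitting according to $k$ then gives, for every event $\mathcal A$,

$$
\mathbb E_t[|Y|\,\mathbb I_{\mathcal A}]\le Cb\,(\mathbb P_t(\mathcal A)+e^{-2L}).\tag{4}
$$

**Lemma 3.** *Let each $\vartheta_j$ be a function of $\mathcal F_t$ and $\widetilde\theta_j$ with $\|\vartheta_j\|=\tilde s_j$. Let $g$ be the gap of the arm that maximizes $z_j^\top\vartheta_j$. Then $g=\sum_ig_i$, with $g_i\ge0$, such that the following holds. If $U_i=z_i^\top(\vartheta_i-\theta_i)$ has size $b$, then*

$$
\mathbb E_tg_i\le C\min\big\{b\,(q^++\bar q\wedge p_i),\ \ h_i\sqrt L\,b^2(q^++\bar q)\big\}.\tag{5}
$$

*If $\vartheta_i=\widetilde\theta_i$, then (5) holds with $b=\sqrt L\,\beta$ in every round.*

*Proof.* Let $a$ be the maximizing arm, let $a^\star$ be an optimal arm, and suppose $g>0$. Then $U_a-U_{a^\star}\ge g$.

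If $U_a\ge g/2$, charge $g$ to $a$. In this case $|W_a|=g$. Otherwise charge it to $a^\star$. In this case $|U_{a^\star}|>g/2$, $0\le W_{a^\star}\le g$ and $z_a^\top\vartheta_a<V_{a^\star}$.

The charge $g_i$ is thus at most $2|U_i|\,\mathbb I\{|W_i|\le2|U_i|\}$. It vanishes outside $\mathcal A\cup(\bar{\mathcal A}\cap\{W_i\ge0\})$, where

$$
\mathcal A=\{a=i\},\qquad \bar{\mathcal A}=\Big\{V_i>\max_{j\ne i}z_j^\top\vartheta_j\Big\}.
$$

These two events are flat. Their probabilities depend on the $\vartheta_j$ only through their lengths, so they equal $q$ and $\bar q$. The first bound in (5) now follows from (4).

For the second bound, treat $|U_i|\le b$ by applying Lemma 2 to $\mathcal A$ and $\bar{\mathcal A}$. Treat $k^2b<|U_i|\le(k+1)^2b$ by applying it to the flat events $\{\pm U_i>k^2b\}$. The latter terms add up to at most

$$
Ch_ib^2\sum_{k\ge1}(k+1)^4\,\mathcal I(3e^{-3kL})\le Ch_ib^2e^{-2L}.
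$$

Now let $\vartheta_i=\widetilde\theta_i$. In a regular round, Lemma 1(c) and the independence of $z_i$ and $\Delta_i$ show that $U_i$ has size $C\sqrt L\beta$. In a singular round, use $g_i\le2\max_j|V_j|$. This variable has size $CR\sqrt L$ because $L\ge\log N$. By Lemma 1(b), $R\le C\beta$, which gives the first bound. It implies the second, since $h_i\beta\ge c$. $\square$

Let $\mathrm{cost}_i(t)$ be the right side of (5) with $b=\sqrt L\beta$. Then

$$
\mathbb E_t\,\mathrm{gap}(t)\le\sum_i\mathrm{cost}_i(t).\tag{6}
$$

To sum these costs, we must compare $\bar q$ with $q$. We first record that sampling increases length:

$$
\mathbb P_t\Big(\tilde s^2\ge\|\widehat\theta\|^2+c\,\frac{v^2d^2}{nH}\Big)\ge\frac1{24}.\tag{7}
$$

To see this, put $u=\widetilde\theta-\widehat\theta$. Then $\mathbb E_t\|u\|^2=v^2\operatorname{tr}B^{-1}\ge v^2d^2/\operatorname{tr}B$ and $\mathbb E_t\|u\|^4\le3(\mathbb E_t\|u\|^2)^2$. By the Paley–Zygmund inequality, $\|u\|^2$ is at least half its mean with probability at least $1/12$. By symmetry, $\widehat\theta^\top u\ge0$ on at least half of that event. Lemma 1(a) now gives (7).

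**Lemma 4.** *(a) If $\mathbb P_t(\tilde s^2\ge(1-\alpha)s^2)\ge\pi$ for some $\alpha\in[0,1/2]$, then $\bar q\le C\pi^{-1}e^{C\alpha L}q^+$.*

*(b) If $v\ge C_0R$, then $\bar q\le Ce^{\epsilon L}q^+$ in every round, where $\epsilon=C_1R^2/v^2$.*

*Proof.* (a) Condition on $M=\max_{j\ne i}\widetilde V_j$, which is independent of $(z_i,\widetilde\theta_i)$ under $\mathbb P_t$. If $M\le0$, the arm is pulled with probability at least $1/2$. If $M>2s\sqrt L$, then $V_i>M$ has probability at most $e^{-2L}$. In the remaining case put $x=M/s\le2\sqrt L$. The pull probability is at least $\pi\bar\Phi((1+\alpha)x)$, which is at least $\pi e^{-C\alpha L}\bar\Phi(x)$ by (3).

(b) Suppose first that $L\le d$. Then (7) gives $\tilde s^2\ge\|\widehat\theta\|^2+c\beta^2$ with probability at least $1/24$. In a singular round, $c\beta^2\ge c'v^2\ge s^2$. In a regular round, $\|\widehat\Delta\|\le C(R/v)\beta$, and so

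$$
\|\widehat\theta\|^2+c\beta^2\ge s^2-Cs(R/v)\beta+c\beta^2\ge s^2(1-CR^2/v^2).
$$

In both cases (a) applies with $\alpha=CR^2/v^2$.

Suppose now that $L>d$, so that $H\le2L$. In a regular round, projection on $\theta$ gives $\mathbb P_t(\tilde s\ge s)\ge\bar\Phi(\|\widehat\Delta\|_B/v)$. In a singular round, projection on the bottom eigenvector of $B$ gives $\mathbb P_t(\tilde s\ge s)\ge\bar\Phi(s\sqrt{\lambda_{\min}(B)}/v)$. By Lemma 1, both quantities are at least $ce^{-CLR^2/v^2}$. Apply (a) with $\alpha=0$. $\square$

Put $\psi(L)=L^{3.5}e^{\epsilon L}$. Let $L_{i,n}(T)$ be the largest value of $L$ in block $n$ of arm $i$ up to time $T$. Set it to $1$ if the block has not been reached.

**Lemma 5.** *Let $v\ge C_0R$. The costs of arm $i$ in block $n$ up to time $T$ add up to at most*

$$
C\,\psi(L_{i,n}(T))\;v\sqrt{d\,(n\wedge\nu_i)} .\tag{8}
$$

*Moreover, for all $x\ge0$,*

$$
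\mathbb P\Big(L_{i,n}(\infty)>C\big(\log(N/p_i)+\log^+(\nu_i/n)+x\big)\Big)\le e^{-x}.\tag{9}
$$

*Proof.* Within a block $L$ is nondecreasing. By Lemmas 1(d) and 4(b), the two terms in (5) sum to at most

$$
Ce^{\epsilon L}L^{1/2}(H/d)^{3/2}\,v\sqrt{nd}\qquad\text{and}\qquad Ce^{\epsilon L}L^{3/2}(H/d)^2\,h_iv^2d,
$$

where $L=L_{i,n}(T)$. Since $H/d\le2L$, this proves (8).

Next we derive a crude regret bound. Take $\epsilon\le1/8$, so that $\psi(L)\le Ce^{L/4}$. Then $\mathbb E\psi(L_{i,n}(t))\le C(N\max\{1,t/n\})^{1/4}$. For $t\ge d$, only blocks $n\le2t$ can be reached, and summing (8) over them gives

$$
\mathbb E\,\mathrm{Regret}(t)\le CvN^2\sqrt{dt}.
$$

For $t<d$ the same inequality follows from the trivial bound

$$
\mathbb E\,\mathrm{Regret}(t)\le Ct\max_is_i\sqrt{\log N}.\tag{10}
$$

We may assume $h_i<\infty$. By Lemma 2, the number $b=cp_i/h_i$ satisfies $\mathbb P(W_i>b)\ge p_i/2$. Therefore $\mathbb E_t\,\mathrm{gap}(t)\ge b(p_i/2-q_i)$.

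Let $\tau$ be the last round of the block. Fewer than $2n$ pulls of arm $i$ occur up to $\tau$. Summing up to the stopping time $t\wedge\tau$ yields

$$
\mathbb E\,\mathrm{Regret}(t)\ge b\,\big(p_i\,t\,\mathbb P(\tau\ge t)/2-2n\big).
$$

Hence $\mathbb P(\tau\ge t)\le C(N/p_i)^2\sqrt{\max\{n,\nu_i\}/t}$ for $t\ge n$. Now (9) follows from

$$
L_{i,n}(\infty)\le\log(eN)+\log X(\infty)+\log^+(\tau/n).\qquad\square
$$

## B Proof of Theorem 1

**Part (a).** Let $f$, $g$ and $M=fg$ be the moment generating functions of $Ax$, $\xi$ and $y$. By sub-Gaussianity, they are entire on $\mathbb C^d$ and of order at most two. Multiply $\mathbb E[Ax\mid y]=ADy$ by $e^{\lambda^\top y}$ and take expectations. This gives

$$
g\,\nabla f=AD\,\nabla M .
$$

The matrix $AD=I-\Sigma_\xi\Sigma_y^{-1}$ is similar to a symmetric matrix, and its eigenvalues are below $1$. So it has a real basis of left eigenvectors. Let $w$ be one of them, with eigenvalue $k$, and suppose $M(\lambda_0)\ne0$. On the complex line $\lambda_0+\zeta w$, the identity reads $f'/f=kM'/M$.

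Suppose $M$ has a zero on this line. Comparing residues gives $k=m_f/(m_f+m_g)$, where $m_f$ and $m_g$ are the multiplicities of the zero for $f$ and $g$. This is impossible if $k$ is irrational. It is also impossible if $\xi$ is Gaussian, since then $m_g=0$ and $k$ would equal $1$.

Starting from $M(0)=1$ and moving along one eigenvector at a time, we conclude that $M$ has no zeros. By Hadamard's theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. Applied to $\zeta\mapsto M(\zeta\lambda)$, this shows that $\lambda^\top y$ is Gaussian for every real $\lambda$.

Finally, $k$ is an eigenvalue of $AD$ exactly when $\det((1-k)A\Sigma_xA^\top-k\Sigma_\xi)=0$. This polynomial in $A$ is nonzero at $A=0$ if $k\ne0$. It is nonzero at any $A$ of full row rank if $k=0$. Its zero set is therefore null, and so is the union of these sets over rational $k$.

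**Part (b).** Take $A=I$ and standard normal reward noise. Let $x$ and $\xi$ be independent copies of the following vector. With probability $3/4$ it equals $(1,0)$. Otherwise it equals $(-U,\pm1)$, with $U$ uniform on $[2,4]$ and an independent fair sign.

This law is centered and bounded, and its covariance is nonsingular. By symmetry $\mathbb E[x\mid y]=y/2$, so Assumption 1 holds. The observation is of one of three types:

- type I, with probability $9/16$: $y=(2,0)$;
- type II, with probability $6/16$: the first coordinate is uniform on $[-3,-1]$ and the second is $\pm1$;
- type III, with probability $1/16$: the first coordinate has a bounded density on $[-8,-4]$ and the second lies in $\{0,\pm2\}$.

Put $\omega=T^{-1/3}/4$. Consider the two instances $\eta_1=(1,\pm\omega)$, $\eta_2=(-1/2,0)$, with $\mu_i=2\eta_i$, and write $V_i=y_i^\top\eta_i$.

In both instances, $V_1-V_2$ has an atom at $3$ and otherwise a density bounded by $1$. Also $\|(y_1,y_2)\|\le12$ and $p_1,p_2\ge1/256$. So, given that arm $i$ is optimal, the normalized gap $|V_1-V_2|/\|(y_1,y_2)\|$ is at most $u$ with probability at most $Cu$. This is the margin condition, and it gives $\kappa\ge c$.

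Only pulls of arm 1 at observations of type II or III distinguish the instances. Each contributes at most $8\omega^2$ to the Kullback–Leibler divergence, even if the context is revealed afterwards. Since $V_2\ge-1$, such a pull loses at least $\omega$ unless the first coordinate of $y_1$ lies in $[-1-3\omega,-1]$. That event has probability at most $\omega$.

If the expected regret in the first instance exceeds $1/\omega$, we are done. Otherwise the divergence between the two laws of the history is at most $8\omega^2(\omega T+\omega^{-2})\le9$.

In each round, with probability at least $c\omega$ and independently of the past, $y_2$ is of type I and the first coordinate of $y_1$ lies in $[-1-\omega/2,-1]$. The instances then have different optimal arms, with gaps at least $\omega/2$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge e^{-\mathrm{KL}(P,Q)}/2$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Applying it in each round shows that the two expected regrets add up to at least $cT\omega^2\ge c'T^{1/3}$. $\square$

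## C Proof of Theorem 2

Since $\Gamma<\infty$, ties have probability zero and $N\le1/p_{\min}$. Use (9) if $1/p_{\min}\le NT$, and use $L_{i,n}(T)\le\log(eNTX(\infty))$ otherwise. In both cases

$$
L_{i,n}(T)\le C_2\big(\ell_\delta+\log^+(\nu_i/n)+x_{i,n}\big),
$$

where $x_{i,n}\ge0$ and $\mathbb P(x_{i,n}>x)\le\delta e^{-x}$ for $x\ge0$. In particular, $\mathbb E[e^{x_{i,n}/4}-1]\le\delta/3$.

Choose $C_0$ so that $\epsilon\le1/(8C_2)$. Then

$$
\psi(L_{i,n}(T))\le C\psi(C_2\ell_\delta)\max\{1,\nu_i/n\}^{1/4}e^{x_{i,n}/4}.
$$

Since $v\sqrt{d(n\wedge\nu_i)}=h_iv^2d\min\{1,n/\nu_i\}^{1/2}$, the block cost (8) is at most $C\psi(C_2\ell_\delta)\,h_iv^2d\,e^{x_{i,n}/4}$.

Only the blocks $n\le T+d$ can be reached, and there are at most $C\log(2T)$ of them per arm. Apply Markov's inequality to $\sum_{i,n}h_i(e^{x_{i,n}/4}-1)$ over these blocks. With probability at least $1-\delta/3$, (6) gives

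$$
\sum_{t\le T}\mathbb E_t\,\mathrm{gap}(t)\le C\psi(C_2\ell_\delta)\,v^2d\,\Gamma\log(2T).\tag{11}
$$

It remains to pass to the realized regret. With probability at least $1-\delta/3$, every gap up to time $T$ is at most $b=2R\sqrt{2\log(6NT/\delta)}$. Because $e^x\le1+2x$ on $[0,1]$, the process

$$
\exp\Big(b^{-1}\sum_{\tau\le t}\big(\mathrm{gap}(\tau)\wedge b-2\,\mathbb E_\tau\mathrm{gap}(\tau)\big)\Big)
$$

is a supermartingale. So, outside a further event of probability $\delta/3$, the regret is at most twice the left side of (11) plus $b\log(3/\delta)$. The last term is at most $CR\,\ell_\delta^{3/2}\log(2T)$. It is absorbed because $R\le v^2\Gamma$. This proves the first claim.

For general $v\ge R$, replace Lemma 4(b) by $\bar q\le2^Nq$. Lemma 5 and the argument above then hold with $\epsilon=0$ and constants depending on $N$. $\square$

## D Proof of Theorem 3

Write $\ell=\log N\le d$. Let $J$ consist of $\lceil\sqrt N\rceil$ arms of largest strength. We first show that, for most arms, the direction of the true parameter is measured especially well.

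**Lemma 6.** *Fix $K_1\ge1$, and let $C$ and $C_0$ depend on it. Suppose $v\ge C_0R$, $i\notin J$ and $p_i\ge N^{-K_1}$. For each block $n$ of arm $i$, with probability at least $1-C/N$, all its regular rounds satisfy*

$$
|\theta^\top u|\le C\Big(\frac s{\sqrt\ell}+\beta\Big)\frac{\|u\|_B}{\sqrt n}\qquad\text{for all }u\in\mathbb R^d.\tag{12}
$$

*Proof.* Put $m_j=v^2d/s_j^2\ge\nu_j$ and $\beta_0=v\sqrt{d/n}$. If $n<2m_i$, then $s\le\sqrt2\beta$, and (12) follows from regularity. Assume $n\ge2m_i$. Then $\beta_0\le s$ and block $n/2$ exists.

*Step 1: the competing scores are large.* For $j\in J$ we have $p_j\ge p_i/2$. Indeed, by monotonicity in $V_i$, the event $\{W_i\ge0,\ V_i\ge0\}$ has probability at least $p_i/2$. Swapping $V_i/s_i$ and $V_j/s_j$ maps it into $\{W_j\ge0\}$.

Apply (9) with $x=2\ell+|\log(n'/m_j)|$ to each block $n'$ of each $j\in J$. Apply it with $x=\ell$ to block $n/2$ of arm $i$. A union bound gives an event $\mathcal E$ of probability at least $1-C/N$ on which

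$$
L_{j,n'}(\infty)\le C\big(\ell+|\log(n'/m_j)|\big)\quad\text{for all } j\in J\text{ and all }n',\qquad L_{i,n/2}(\infty)\le C_3\ell .
$$

On $\mathcal E$, arm $j\in J$ has $H\le Cd\max\{n'/m_j,m_j/n'\}$ throughout block $n'$. If $n'\le m_j$, then $v^2d^2/(n'H)\ge cs_j^2$. If $n'>m_j$, then $H/n'\le Cs_j^2/v^2$. For large $v/R$ the round is then regular, and $\|\widehat\Delta_j\|\le Cs_jR/v\le s_j/2$.

In both cases (7) shows that, on $\mathcal E$ and in every round,

$$
\mathbb P_t(\tilde s_j\ge2c_1s)\ge1/24\qquad\text{for all }j\in J,\tag{13}
$$

for a constant $c_1>0$. Whenever (13) holds, the scores $\widetilde V_j$ with $j\in J$ independently exceed $c_1s\sqrt\ell$ with probability at least $\bar\Phi(\sqrt\ell/2)/24\ge cN^{-1/4}$. So the winning score is below $c_1s\sqrt\ell$ with conditional probability at most $\exp(-cN^{1/4})$.

*Step 2: many pulls in block $n/2$ are usable.* Call a pull of arm $i$ in that block *usable* if $\widetilde V_i\ge c_1s\sqrt\ell$ and $\|\Delta\|\le C_4\beta_0$.

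On $\mathcal E$, every round of that block has $L\le C_3\ell$, and hence $t\le nN^{C_3}$ and $H\le Cd$. It also satisfies (13), and it is regular because $n/2\ge v^2d/R^2$. All these properties are $\mathcal F_t$-measurable.

In a round with these properties, an unusable pull has conditional probability at most $CN^{-C_3-1}$. This follows from Step 1 and Lemma 1(c), if $C_4$ is large enough. The expected number of unusable pulls in such rounds is therefore at most $Cn/N$. By Markov's inequality, the number $n_*$ of usable pulls is at least $n/4$ with probability at least $1-C/N$.

*Step 3: a representation of $\theta$.* Let $z^\perp$ be the component of $z_i$ orthogonal to $\widetilde\theta$. At a usable pull put $\omega=\tilde s^2/\widetilde V_i$. Then $0<\omega\le\bar\omega:=Cs/\sqrt\ell$ and $\omega z_i=\theta+\Delta+\omega z^\perp$. Summing over usable pulls gives

$$
n_*\theta=\sum\omega z_i-\sum\Delta-G,\qquad G=\sum\omega z^\perp .
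$$

Given $\mathcal F_t$, the samples and all scores, the vector $z^\perp$ is centered Gaussian with covariance at most $I$. Usability and $\omega$ are determined by the same information. Hence $\mathbb Ee^{u^\top G}\le e^{n\bar\omega^2\|u\|^2/2}$ for every $u$. Integrating over Gaussian $u$ gives $\mathbb E\exp(\|G\|^2/(4n\bar\omega^2))\le2^{d/2}$. So, with probability at least $1-e^{-d}\ge1-1/N$,

$$
\|G\|\le C\bar\omega\sqrt{nd}\le Cn\beta_0 .
$$

In block $n$, the matrix $B$ includes all usable pulls. The Cauchy–Schwarz inequality therefore gives

$$
n_*|\theta^\top u|\le\bar\omega\sqrt n\,\|u\|_B+Cn\beta_0\|u\| .
$$

In a regular round $\|u\|\le C\|u\|_B/\sqrt n$, and (12) follows. $\square$

Fix a constant $K_2$. Call a round *tame* for arm $i$ if $L\le K_2\ell$ and the round either is singular or satisfies (12). Constants, including $C_0$, may now depend on $K_1$ and $K_2$.

**Lemma 7.** *Let $v\ge C_0R$. For any set of arms for which round $t$ is tame, (6) remains true when their costs are replaced by*

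$$
Cq^+\sqrt\ell\,\min\{\beta,\ \beta^2/s\}.\tag{14}
$$

*Proof.* In a tame round $H\le Cd$. So (7) gives $\tilde s^2\ge\|\widehat\theta\|^2+c\beta^2$ with probability at least $1/24$. In a singular round the right side is at least $s^2$. In a regular round, (12) and Lemma 1(c) show that it is at least

$$
s^2-C\frac Rv\,\beta\Big(\frac s{\sqrt\ell}+\beta\Big)+c\beta^2\ \ge\ s^2\Big(1-\frac{CR^2}{v^2\ell}\Big),
$$

provided $v/R$ is large. Since $L\le K_2\ell$, Lemma 4(a) gives $\bar q\le Cq^+$.

If $\beta>s$, which includes all singular rounds, the first term of $\mathrm{cost}_i(t)$ already gives (14).

For the remaining arms of the set, put $\vartheta_i=\tilde s_i\theta_i/s_i$. For all other arms put $\vartheta_i=\widetilde\theta_i$. Choose orthogonal maps $O_i$ with $O_i\widetilde\theta_i=\vartheta_i$. The vectors $z_i'=O_iz_i$ are standard Gaussian and independent of the samples. Moreover $z_i'^\top\vartheta_i=\widetilde V_i$, so the winning arm is unchanged.

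Put $Z_i=\widetilde V_i/\tilde s_i$. Given the samples and scores, $z_i$ has mean $Z_i\widetilde\theta_i/\tilde s_i$. Therefore, with $g$ as in Lemma 3,

$$
\mathbb E_t\,\mathrm{gap}(t)=\mathbb E_tg+\sum_{i\text{ rotated}}\mathbb E_t\Big[\mathbb I\{a(t)=i\}\,Z_i\Big(s_i-\frac{\theta_i^\top\widetilde\theta_i}{\tilde s_i}\Big)\Big].
$$

The inner parenthesis equals $\frac s2\|\widetilde\theta/\tilde s-\theta/s\|^2$, which is at most $2\|\Delta\|^2/s$. By Lemma 1(c), $Z\|\Delta\|^2$ has size $C\sqrt\ell\beta^2$. So by (4), each summand is at most $Cq^+\sqrt\ell\beta^2/s$.

It remains to bound $\mathbb E_tg_i$ for a rotated arm, since Lemma 3 gives the old bound for the others. By (12) and Lemma 1(c), with probability at least $1-e^{-3kL}$,

$$
|\tilde s-s|\le\frac{2|\theta^\top\Delta|+\|\Delta\|^2}{s}\le Ck\Big(\frac\beta{\sqrt\ell}+\frac{\beta^2}s\Big).
$$

Thus $U_i$ has size $b=C(\beta+\sqrt\ell\beta^2/s)$. If $\sqrt\ell\beta\le s$, then $b\le C\beta$, and we use the second bound in (5). Otherwise $b\le C\sqrt\ell\beta^2/s$, and we use the first. Both give $Cq^+\sqrt\ell\beta^2/s$. $\square$

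We now prove the two parts of the theorem together. Define

$$
\text{(a)}\ \ m=T/N,\quad w_n=v\sqrt{dn};\qquad\qquad \text{(b)}\ \ m=v^2d/\rho^2,\quad w_n=v\sqrt{d\,(n\wedge m)} .
$$

The trivial bound (10) settles $T<Nd$ in (a) and $T<Nm$ in (b). So assume $d\le m\le T/N$. In both cases it suffices to bound the expected regret by $C\sqrt\ell\,Q$, where

$$
Q=Nv\sqrt{dm}\,\log\big(2+T/(Nm)\big).
$$

In (a), take $K_1=2$. In (b), all competitors of an arm have values below $K\rho\sqrt{2\log(2N)}$ with probability at least $1/2$. Hence $p_i\ge\frac12\bar\Phi(K\sqrt{2\log(2N)})\ge N^{-K_1}$, for some $K_1$ depending only on $K$.

The definition of $L$ in (a), and (9) in (b), give

$$
\mathbb P\big(L_{i,n}(T)>C(\ell+\log^+(m/n)+x)\big)\le e^{-x}.
$$

This has two consequences. First, for large $v/R$,

$$
\big(\mathbb E\,\psi(L_{i,n}(T))^4\big)^{1/4}\le C\big(N\max\{1,m/n\}\big)^{1/16}.\tag{15}
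$$

Second, we can fix $K_2$ so that $\mathbb P(L_{i,n}(T)>K_2\ell)\le1/N$ for all $n>m/N$. We divide the blocks into three classes.

*Small blocks.* By (8) and (15), the blocks with $n\le m/N$ have total expected cost at most

$$
CN\sum_{n\le m/N}v\sqrt{dn}\,(Nm/n)^{1/16}\le CQ .
$$

*Good blocks.* Call a block $n>m/N$ good if $L_{i,n}(T)\le K_2\ell$ and one of the following holds: all its rounds up to $T$ are tame, or we are in case (a) and $p_i<N^{-2}$.

A good block costs at most $C\sqrt\ell\,w_n$. For tame rounds this follows from (14) and Lemma 1(d). For $p_i<N^{-2}$ it follows from the first term in (5), Lemma 1(d) and $Tp_i\le n$.

A reached block has $n\le n_i(T)+d$. The sum of $w_n$ over such blocks is at most $Cv\sqrt{d(n_i(T)+d)}$ in (a), and at most $Cv\sqrt{dm}\log(2+n_i(T)/m)$ in (b). Since $\sum_in_i(T)\le T$, concavity bounds the total cost of good blocks by $C\sqrt\ell\,Q$.

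*Remaining blocks.* For $n>m/N$, let $\pi_{i,n}$ be the probability that block $n$ of arm $i$ is reached by time $T$ and is not good. Lemma 6 and the choice of $K_2$ give $\pi_{i,n}\le C/N$ for $i\notin J$. At most $(T+Nd)/n$ arms reach block $n$. Therefore $\sum_i\pi_{i,n}\le C\min\{\sqrt N,T/n\}$.

By (8), (15) and Hölder's inequality, these blocks have total expected cost at most

$$
CN^{1/8}\sum_nw_n\sum_i\pi_{i,n}^{3/4}\le CN^{3/8}\sum_nw_n\min\{\sqrt N,T/n\}^{3/4}.
$$

In (a), the terms decay geometrically on both sides of $n=T/\sqrt N$, so the right side is at most $Cv\sqrt{NdT}$. In (b), it is at most $CN^{3/4}v\sqrt{dm}\log(2+T/m)$. Both are at most $CQ$. Adding the three classes completes the proof. $\square$

## E Proof of Theorem 4

Write $\ell=\log N$. Let $u_1,\dots,u_N$ be independent and uniform on the unit sphere, and set $\mu_i=2\rho u_i$. Then $y_i\sim\mathcal N(0,I)$ and $\eta_i=\rho u_i$. It suffices to bound the regret averaged over this prior.

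Let $\mathcal H_t$ be the history before round $t$, enlarged by all past contexts. Put $m_i=\mathbb E[u_i\mid\mathcal H_t]$. The current observations are independent of $\mathcal H_t$ and of the parameters. So, for any policy and independent standard normal variables $Z_i$,

$$
\mathbb E\,\mathrm{gap}(t)\ge\rho\,\mathbb E\Big[\max_iZ_i-\max_i\|m_i\|Z_i\Big].\tag{16}
$$

Singhvi et al. (2026) use the analogous one-step bound for a shared parameter.

*Step 1: many posterior means are short.* The posterior is a product over arms. Its $i$th factor has a density $f_i$ on the sphere proportional to

$$
\exp\Big(-\sum\big(r_i-2\rho x_i^\top u\big)^2/(2\sigma^2)\Big),
$$

where the sum runs over past pulls of arm $i$. Let $\varphi_i$ be the spherical gradient of $\log f_i$ at $u_i$, and put $I_i=\mathbb E[\|\varphi_i\|^2\mid\mathcal H_t]$.

The vector $\varphi_i$ is a projection of the martingale $(2\rho/\sigma^2)\sum\varepsilon_ix_i$. Consequently,

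$$
\sum_i\mathbb EI_i\le\frac{4\rho^2t}{\sigma^2}\,\mathbb E\max_i\|x_i(1)\|^2\le\frac{C\rho^2t\,(d+\ell)}{\sigma^2}\le\frac{C\rho^2td}{\sigma^2}.\tag{17}
$$

Integration by parts on the sphere gives $\int\nabla f_i=(d-1)\int uf_i$. In other words, $\mathbb E[\varphi_i\mid\mathcal H_t]=(d-1)m_i$. Since $\varphi_i\perp u_i$,

$$
(d-1)\|m_i\|^2=\mathbb E[\varphi_i^\top(m_i-u_i)\mid\mathcal H_t]\le\sqrt{I_i\,(1-\|m_i\|^2)} .
$$

It follows that $1-\|m_i\|^2\ge\min\{1/2,(d-1)^2/(4I_i)\}$.

Put $\gamma=c\min\{1/\ell,T_0/t\}$ with $c$ small, so that $\gamma\le1/2$. By (17) and Markov's inequality, the set $J_t=\{i:\|m_i\|\le1-\gamma\}$ satisfies $\mathbb E|J_t|\ge N/2$.

*Step 2: short means lose reward.* Condition on $\mathcal H_t$. The function $\mathbb E\max_ia_iZ_i$ is even and convex in each $a_i$, hence nondecreasing for $a_i\ge0$. So in (16) we may replace $\|m_i\|$ by $a_i=1-\gamma$ for $i\in J_t$, and by $a_i=1$ otherwise.

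Bound $\max_iZ_i$ from below by its value at the maximizer of $a_iZ_i$. Writing $F_i$ for the distribution function of $\max_{j\ne i}a_jZ_j$, we obtain

$$
\mathbb E\Big[\max_iZ_i-\max_ia_iZ_i\Big]\ge\gamma\sum_{i\in J_t}\int_0^\infty z\,\big(F_i((1-\gamma)z)-F_i(-(1-\gamma)z)\big)\,\phi(z)\,dz .
$$

The integrand is nonnegative. Define $x_0$ by $\bar\Phi(x_0)=1/(4N)$, so that $c\sqrt\ell\le x_0\le C\sqrt\ell$. Then $F_i(x_0)\ge3/4$ and $F_i(0)\le1/2$. Each integral is therefore at least $\frac14\phi(x_0/(1-\gamma))$. Since $\gamma x_0^2\le C$, this is at least $c\phi(x_0)$, and hence at least $c\sqrt\ell/N$ by (3).

Averaging over $\mathcal H_t$ gives

$$
\mathbb E\,\mathrm{gap}(t)\ge c\rho\sqrt\ell\,\min\{1/\ell,\ T_0/t\}\ge\frac{c\rho\sqrt\ell\,T_0}{T_0\ell+t}.
$$

Summing over $t\le T$ and using $T_0\ell\ge1$ yields the lower bound $c\rho T_0\sqrt\ell\,\log\big(1+T/(T_0\ell)\big)$, as claimed. $\square$
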